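\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\qexp}{qexp}
\DeclareMathOperator{\Var}{Var}
\newcommand{\inner}[2]{\langle{#1},{#2}\rangle}
\newcommand{\norm}[1]{\lVert{#1}\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\xh}{\tilde{x}}
\newcommand{\yh}{\tilde{y}}
\newcommand{\mub}{\bar{\mu}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\loss}{\textnormal{Loss}}
\newcommand{\dd}{\,\mathsf{d}}

\title{Local minima for the spectral CT likelihood,\\ with applications to choosing energy windows}
\author{Claude}
\date{Autonomous unpublished manuscript}

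\begin{document}
\maketitle

\begin{abstract}
Spectral computed tomography (CT) sorts photons into energy windows and reconstructs an image of several materials by minimizing a Poisson negative log-likelihood. This loss is convex if each photon's energy is recorded exactly, but with windows it is nonconvex, and the convergence theory for minimizing it rests on a restricted strong convexity (RSC) assumption that has only been checked numerically. We ask how many windows are needed to rule out spurious local minima. For sharp thresholds, two or more materials, and objects of thickness at most $\tau$, we prove that the answer is of order $\log\tau$. That many well-placed windows give RSC for every image size and every injective scan geometry. With fewer, spurious minima occur even if each ray determines its material content uniquely. Equal-width windows must number of order $\tau$, and convexity requires exponentially many. We also show that the spurious minima of a thin object include mirror images in material space, and we locate their onset up to constants. Finally, we obtain a global guarantee for nonconvex ADMM under Poisson noise at any dose.
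\end{abstract}

\section{Introduction}
This paper is about the optimization problem
\begin{equation}\label{eqn:intro}
\textnormal{Minimize }\loss(Px)\textnormal{ over images }x,
\end{equation}
where $P$ is the projection matrix of a CT scanner and $\loss$ is the negative log-likelihood of the photon counts in each energy window. Solving~\eqref{eqn:intro} is known as one-step reconstruction for spectral CT \citep{barber2016}.

The problem is nonconvex because a window pools photons that are attenuated at different rates. Barber and Sidky \citep{barber2024} prove that the alternating direction method of multipliers (ADMM) nonetheless recovers the image if a restricted strong convexity (RSC) condition holds. For CT they test the condition along the iterates of a simulation, and leave open whether it can be proved.

Since pooling is the only source of nonconvexity, it is natural to treat this as a question about the detector: \emph{how many energy windows does the likelihood need in order to be free of spurious local minima, and where should they be placed?} One window per material is often enough to identify the image. We will see that it is not enough here, and that no fixed number is. The number required grows logarithmically with the thickness of the object.

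\paragraph{Outline} Section~\ref{sec:setting} introduces the model and reviews the literature. Section~\ref{sec:theory} states and proves the result on the number of windows. Section~\ref{sec:mirror} describes the spurious minima of thin objects, and Section~\ref{sec:admm} gives the consequences for ADMM. We close with a discussion in Section~\ref{sec:discussion}. The remaining proofs are in the Appendix.

\section{Setting and background}\label{sec:setting}
An image is a matrix $x\in\R^{n_k\times n_m}$, with a row for each pixel and a column for each material. The matrix $P\in\R^{n_\ell\times n_k}$ has a row for each ray, and is assumed to be entrywise nonnegative with full column rank. The true image is $\xh\geq0$, and $\yh=P\xh$. A subscript selects a row, and $\norm{\cdot}$ is the Euclidean or Frobenius norm.

The beam spectrum is a probability measure $S$ on energies. The detector splits it into nonzero measures, $S=\sum_{w=1}^{n_w}S_w$, one for each window. The attenuation curves $\mu=(\mu_1,\dots,\mu_{n_m})$ are nonnegative functions of energy, linearly independent in $L^2(S)$, with $\norm{\mu}\leq M$. For $y\in\R^{n_m}$ let
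\[h_w(y)=\int e^{-\inner{\mu}{y}}\dd S_w,\qquad h(y)=\sum_wh_w(y),\qquad \mub_w(y)=-\nabla\log h_w(y).\]
The vector $\mub_w(y)$ is the mean of $\mu$ over the transmitted photons in window $w$. Its Jacobian is minus their covariance, so $\mub_w$ is $M^2$-Lipschitz. At beam intensity $I$, the counts $C_{w\ell}\sim\textnormal{Poisson}(Ih_w(\yh_\ell))$ are independent, and
\[\loss(y)=g_c(y)+g_d(y),\qquad g_c(y)=I\sum_\ell h(y_\ell),\qquad g_d(y)=-\sum_{w\ell}C_{w\ell}\log h_w(y_\ell).\]
Here $g_c$ is convex and $g_d$ is concave. This is the model of \citep[Section 5]{barber2024}, with the same spectral response on every ray.

Write $\kl(a,b)=b-a+a\log(a/b)$. The log-sum inequality states that $\kl(\sum a_i,\sum b_i)\leq\sum\kl(a_i,b_i)$, and likewise for integrals. If the counts equal their means, then $\loss(Px)/I$ agrees up to an additive constant with
\[L(x)=\sum_\ell D\big((Px)_\ell;\yh_\ell\big),\quad\textnormal{where}\quad D(y;y')=\sum_w\kl\big(h_w(y'),h_w(y)\big).\]
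We have $L\geq0=L(\xh)$. Any local minimizer of $L$ other than $\xh$ will be called \emph{spurious}.

\subsection{Background and prior work}
\subsubsection{Nonconvex ADMM}
Fix closed convex sets $X\ni\xh$ and $Y\subseteq\R^{n_m}$, with $\yh\in Y^{n_\ell}$, and matrices $\Sigma\succ0$ and $H_f\succeq0$ acting on the vectorized variables. From any $x_0\in X$, $y_0\in Y^{n_\ell}$ and $u_0$, the algorithm of \citep{barber2024} runs
\begin{equation}\label{eqn:admm}\begin{cases}
x_{t+1}=\argmin_{x\in X}\big\{\inner{Px}{u_t}+\frac12\norm{Px-y_t}_\Sigma^2+\frac12\norm{x-x_t}^2_{H_f}\big\},\\
y_{t+1}=\argmin_{y\in Y^{n_\ell}}\big\{g_c(y)+\inner{y}{\nabla g_d(y_t)-u_t}+\frac12\norm{Px_{t+1}-y}_\Sigma^2\big\},\\
u_{t+1}=u_t+\Sigma(Px_{t+1}-y_{t+1}).
\end{cases}\end{equation}
We will use the following case of \citep[Theorem 1]{barber2024}, in the form reached just before the final averaging step of its proof. Suppose that $\alpha_f,\alpha_g>0$, and that for all $x\in X$ and $y\in Y^{n_\ell}$,
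\begin{equation}\label{eqn:rsc}
\inner{y-\yh}{\nabla\loss(y)-\nabla\loss(\yh)}\geq\alpha_f\norm{x-\xh}^2+\alpha_g\norm{y-\yh}^2-\tfrac12\norm{Px-y}^2_\Sigma-\eps^2.
\end{equation}
Suppose also that some $\tilde u$ has $P^\top\tilde u=0$ and $\norm{\tilde u-\nabla\loss(\yh)}^2\leq\alpha_g\eps_{\textnormal{FOSP}}^2$. Then, for a finite $C_0$ not depending on $T$,
\begin{equation}\label{eqn:BS}
\frac1T\sum_{t=1}^T\big(\alpha_f\norm{x_t-\xh}^2+\alpha_g\norm{y_t-\yh}^2\big)\leq\frac{C_0}T+4(\eps^2+\eps^2_{\textnormal{FOSP}}).
\end{equation}
For background on conditions such as~\eqref{eqn:rsc}, see \citep{loh2015}.

\subsubsection{Recovery guarantees for nonlinear CT}
For a monochromatic beam and Gaussian measurement vectors, recovery guarantees are given in \citep{fridovich2026,charisopoulos2025}. Lou et al.\ \citep{lou2026} allow a polychromatic beam, a realistic geometry and Poisson noise, by replacing the likelihood with a monotone variational inequality (see also \citep{kim2026}). Their method is for a single material, and they note that RSC has not been verified for the polychromatic likelihood.

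For several materials, Gao and Chen \citep{gao2023} prove convergence of a Kaczmarz method for the noiseless log-transformed equations. Their recovery guarantee requires the relative variation of the gradients to be less than the reciprocal of a scaled condition number, and this condition number is at least $\sqrt{n_kn_m}$. Chen and Pananjady \citep{chen2026} show that recovering two materials from one window is NP-hard when $P$ may have entries of either sign. Their reduction uses an exact sign ambiguity in a two-energy beam, which is a relative of the approximate symmetry that we use below.

\subsubsection{Uniqueness and threshold selection}
A separate line of work asks whether the map $y\mapsto(h_w(y))_w$ for a single ray is injective. Counterexamples appear in \citep{levine2017,ferretti2026}, and sufficient conditions in \citep{bal2020}. One standard sufficient condition will be useful to keep in mind. Suppose that $S$ has a positive density, the windows are $n_w\geq n_m$ disjoint intervals, and the $\mu_m$ form a Chebyshev system (they are continuous, and no nontrivial combination has $n_m$ zeros). If $h_w(y)=h_w(y')$ for all $w$, then $\inner{\mu}{y-y'}$ vanishes somewhere inside each window, so $y=y'$. In this case every spurious local minimizer has strictly positive loss.

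The placement of energy thresholds has been studied with the aim of reducing noise, e.g., in \citep{zheng2018}. We know of no earlier result relating it to the local minima of~\eqref{eqn:intro}.

\subsection{Preview of new results}
For objects of thickness at most $\tau$, we find that three goals require very different numbers of windows. Identifying the image takes $n_m$ windows in the Chebyshev case above. Removing all spurious minima takes order $\log\tau$ windows, and making the loss convex takes exponentially many (Theorem~\ref{thm:windows}). Theorem~\ref{thm:mirror} shows that spurious minima also occur for ordinary pixel grids, with no constraints on the image. Theorem~\ref{thm:admm} turns the positive results into an error bound for ADMM.

\section{The number of windows}\label{sec:theory}
We first reduce RSC to a property of a single ray. We then describe the physical assumptions and state the main result.

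\subsection{Restricted strong convexity along a ray}
Differentiating $D$ in its first argument gives $\nabla D(y;y')=\sum_w(h_w(y')-h_w(y))\mub_w(y)$. Consider the following condition on a compact convex set $Y\subset\R^{n_m}$.

\begin{assumption}[RSC along a ray]\label{asm:ray}
For some $\alpha>0$, it holds for all $y,y'\in Y$ that
\[\inner{y-y'}{\nabla D(y;y')}\geq\alpha\norm{y-y'}^2.\]
\end{assumption}

\paragraph{Motivation} Let $X\ni\xh$ be convex with $PX\subseteq Y^{n_\ell}$. Summing over rays gives $\inner{x-\xh}{\nabla L(x)}\geq\alpha\norm{P(x-\xh)}^2$ on $X$. Hence $\xh$ is the only first-order stationary point of $L$ over $X$, whatever the geometry.

\paragraph{A sufficient condition} Suppose that $S_w$ is carried by a set of energies $\mathcal E_w$, and define
\[\omega_w(v)=\sup_{E,E'\in\mathcal E_w}|\inner{\mu(E)-\mu(E')}{v}|,\qquad F_*(z)=\int\mu\mu^\top e^{-\inner{\mu}{z}}\dd S\succ0.\]
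The matrix $F_*$ is the Fisher information of a detector that records energies exactly.

\begin{lemma}\label{lem:criterion}
Suppose that for some $\kappa\in[0,1)$,
\begin{equation}\label{eqn:criterion}
\sum_wh_w(z)\,\omega_w(v)^2\leq\kappa^2\,v^\top F_*(z)v\quad\textnormal{for all }z\in Y,\ v\in\R^{n_m}.
\end{equation}
Then Assumption~\ref{asm:ray} holds with $\alpha=(1-\kappa)\min_{z\in Y}\lambda_{\min}(F_*(z))$.
\end{lemma}
\begin{proof}
Let $v=y-y'$, $z_t=y'+tv$, $a=\inner{\mu}{v}$ and $\bar a_w=\inner{\mub_w(y)}{v}$. Integrating the derivative of $t\mapsto h_w(z_t)$ gives
\begin{equation}\label{eqn:identity}
\inner{v}{\nabla D(y;y')}=\int_0^1\sum_w\int\bar a_w\,a\,e^{-\inner{\mu}{z_t}}\dd S_w\dd t.
\end{equation}
Since $\bar a_w$ is an average of $a$ over $\mathcal E_w$, we have $\bar a_wa\geq a^2-\omega_w(v)|a|$ on $\mathcal E_w$. By Cauchy--Schwarz and~\eqref{eqn:criterion}, the sum over $w$ is at least $(1-\kappa)v^\top F_*(z_t)v$.
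\end{proof}

For instance, with two materials and $\mu_1$ constant, \eqref{eqn:criterion} asks that the root-mean-square width of the windows, measured in $\mu_2$, be less than the standard deviation of $\mu_2$ in the transmitted beam. With a single material and $\inf\mu>0$, no condition is needed, since $\bar a_wa\geq(\inf\mu)^2v^2$ in~\eqref{eqn:identity}.

\subsection{Conditions on the beam and the geometry}
In the rest of this section we label an energy $E$ by its distance $s=E_{\max}-E\in[0,\bar s)$ from the top of the spectrum.

\begin{assumption}[Beam and materials]\label{asm:beam}
There are $n_m\geq2$ materials, and:
\begin{itemize}
\item $S$ has density $s^{\nu-1}S_0(s)$, where $\nu\geq1$ and $S_0$ is bounded, bounded away from zero, and continuous at $0$;
\item there are points $0=s_0<\dots<s_J=\bar s$ such that, on each \emph{piece} $[s_{j-1},s_j)$, each $\mu_m$ agrees with a function that is analytic, positive, and has positive derivative on $[s_{j-1},s_j]$;
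\item $\mu_1$ is continuous, and for some $c>0$ we have $\mu_m(s)\geq\mu_m(0)+cs$ for all $m,s$;
\item the vectors $\mu(0)$ and $\mu'(0)$ are not parallel.
\end{itemize}
\end{assumption}

Kramers' law for an X-ray tube corresponds to $\nu=2$. The points $s_j$ allow for the K-edges of contrast agents such as gadolinium. The third condition says that one material (e.g., water) has no edge, and that every material is most transparent at the top of the spectrum.

We take the windows to be intervals $[l_w,r_w)$ that partition $[0,\bar s)$, with $S_w$ the restriction of $S$. We normalize $P$ to have row sums at most one, and for $\tau\geq1$ we set
\[Y_\tau=\{y\in\R^{n_m}:y\geq0,\ \norm{y}_1\leq\tau\},\qquad X_\tau=Y_\tau^{n_k}.\]
Then $PX_\tau\subseteq Y_\tau^{n_\ell}$. Physically, $\tau P$ holds the intersection lengths, so that no ray is longer than $\tau$, and $x/\tau$ holds the volume fractions.

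For the lower bound we need a geometry with rays of equal length and some redundancy. Products and functions of vectors are taken entrywise.

\begin{assumption}[Redundant rays]\label{asm:rays}
We have $n_k\geq2$ and $P\one=\one$. There is a vector $b\perp\one$ such that $(Pb)(Pg)\notin\textnormal{range}(P)$ for every nonzero $g\perp\one$.
\end{assumption}

The smallest example has two pixels and the rows $(1,0)$, $(\frac12,\frac12)$, $(0,1)$, with $b=(1,-1)$. The assumption also holds for almost every $P\geq0$ with $P\one=\one$ and $n_\ell\geq2n_k-1\geq3$ (see Appendix~\ref{app:redundant}).

\subsection{Main result: a logarithmic number of windows}
\begin{theorem}\label{thm:windows}
Suppose that Assumption~\ref{asm:beam} holds. There are constants $\rho_0,c>0$, depending only on $S$ and $\mu$, such that the following hold for all $\tau\geq1$.
\begin{itemize}
\item[(a)] Suppose that every window lies in a single piece $[s_{j-1},s_j)$ and satisfies
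\[r_w-l_w\leq\rho_0\,(l_w-s_{j-1}+1/\tau).\]
Then Assumption~\ref{asm:ray} holds on $Y_\tau$ with $\alpha=\frac12\min_{z\in Y_\tau}\lambda_{\min}(F_*(z))$. In particular, for every $P$ and every $\xh\in X_\tau$, the only stationary point of $L$ over $X_\tau$ is $\xh$.
\item[(b)] Let $P$ satisfy Assumption~\ref{asm:rays}. There is a constant $\rho_1$, depending only on $S,\mu,P$, such that if even one window satisfies
\[r_w-l_w\geq\rho_1\,(l_w+1/\tau),\]
then for some $\xh$ in the interior of $X_\tau$, the loss $L$ has a spurious local minimizer over $X_\tau$.
\item[(c)] If $D(\cdot\,;y')$ is convex on $Y_\tau$ for every $y'\in Y_\tau$, then $n_w\geq ce^{c\tau}$.
\end{itemize}
\end{theorem}

When there are no edges, (a) and (b) involve the same quantity, $\max_w(r_w-l_w)/(l_w+1/\tau)$. Up to constants, this one number decides whether a given set of thresholds admits spurious minima.

Let $n_w^*(\tau)$ be the smallest number of windows for which no geometry and no object in $X_\tau$ produces a spurious local minimizer. Thresholds at $s_{j-1}+((1+\rho_0)^i-1)/\tau$, for $i=0,1,\dots$ within each piece, satisfy (a). On the other hand, to escape (b) for the two-pixel geometry, every window must have $r_w+1/\tau<(1+\rho_1)(l_w+1/\tau)$. Multiplying these inequalities, we conclude that
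\[\frac{\log(1+\bar s\tau)}{\log(1+\rho_1)}\ \leq\ n^*_w(\tau)\ \leq\ J\left\lceil\frac{\log(1+\bar s\tau)}{\log(1+\rho_0)}\right\rceil.\]
If the windows have equal width (and are also split at the edges), then width $\rho_0/\tau$ is small enough, while a top window of width $\rho_1/\tau$ is too large. The number needed is then of order $\tau$.

\paragraph{Comparison to related work} Unlike \citep{lou2026}, part (a) covers any number of materials and concerns the likelihood itself. Unlike the condition in \citep{gao2023}, it does not involve $P$, so the same detector works at every image resolution. Part (b) differs from the examples in \citep{levine2017,ferretti2026,chen2026} in that it applies even when the counts on each ray determine $\yh_\ell$ uniquely.

\subsection{Proof of Theorem~\ref{thm:windows}}
Behind an object of thickness $\theta$, the surviving photons lie within about $1/\theta$ of the top of a piece. The proof shows that the windows must resolve this scale for every $1\leq\theta\leq\tau$, and that doing so is enough. Part (c) is proved in Appendix~\ref{app:convex}. Constants $c,C>0$ may change from line to line.

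\paragraph{Proof of part (a)} We verify~\eqref{eqn:criterion} with $\kappa=1/2$. Both sides are sums over pieces, so we can treat one piece, translated to $[0,s_*)$. On it the density of $S$ is comparable to $s^k$, where $k=\nu-1$ for the first piece and $k=0$ for the others. Fix $z\in Y_\tau$, and let $\theta=\max\{1,\norm{z}_1\}\leq\tau$ and $A=e^{-\inner{\mu(0)}{z}}$. Since $c\leq\mu_m'\leq C$, the density $p$ of $e^{-\inner{\mu}{z}}\dd S$ satisfies
\begin{equation}\label{eqn:density}
cAs^ke^{-C\theta s}\leq p(s)\leq CAs^ke^{-c\theta s}.
\end{equation}

The functions $a=\inner{\mu}{v}$ on this piece form a finite-dimensional space of analytic functions. Hence, for some $N\geq1$,
\[|a|_\theta=\max_{0\leq i\leq N}\theta^{-i}|a^{(i)}(0)|\]
is a norm on this space. By equivalence of norms, $\sup|a^{(N+1)}|\leq C|a|_1\leq C\theta^N|a|_\theta$. Taylor's theorem now gives, for $s,u\in[0,s_*)$,
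\begin{equation}\label{eqn:taylor}
|a'(s)|\leq C\theta|a|_\theta(1+\theta s)^N,\qquad\Big|a(u/\theta)-\sum_{i=0}^N\frac{a^{(i)}(0)}{\theta^i\,i!}u^i\Big|\leq\frac{C|a|_\theta}{\theta}.
\end{equation}
We claim that $\int_0^{s_*}a(u/\theta)^2u^k\dd u\geq c|a|_\theta^2$ for all $\theta\geq1$. For large $\theta$ this follows from the second bound in~\eqref{eqn:taylor} and equivalence of norms on polynomials of degree at most $N$. For bounded $\theta$ it follows by compactness, since a nonzero analytic function cannot vanish on an interval. Integrating over $s<s_*/\theta$ and using~\eqref{eqn:density}, we obtain
\begin{equation}\label{eqn:lower}
\int a^2p\dd s\geq cA\theta^{-k-1}|a|_\theta^2.
\end{equation}

Next take $\rho_0\leq1$. The window containing $s$ has width at most $\rho_0(1+\theta s)/\theta$, so each of its points $s'$ has $1+\theta s'\leq2(1+\theta s)$. By the first bound in~\eqref{eqn:taylor}, this window has $\omega_w(v)\leq C\rho_0|a|_\theta(1+\theta s)^{N+1}$. Summing over the windows in the piece,
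\[\sum_wh_w(z)\omega_w(v)^2\leq C\rho_0^2A|a|^2_\theta\int_0^\infty(1+\theta s)^{2N+2}s^ke^{-c\theta s}\dd s\leq C\rho_0^2A\theta^{-k-1}|a|_\theta^2.\]
Comparing with~\eqref{eqn:lower}, we see that~\eqref{eqn:criterion} holds with $\kappa=1/2$ once $\rho_0$ is small enough. Lemma~\ref{lem:criterion} completes the proof.

\paragraph{Proof of part (b)} It suffices to take any sequence of thicknesses and detectors, each with a distinguished window $[l,r)$ such that $\rho=(r-l)/(l+1/\tau)\to\infty$, and to show that the conclusion eventually holds. Set $\theta=\rho^{-1/2}/(l+1/\tau)$. Then
\begin{equation}\label{eqn:scales}
\theta l\to0,\qquad\theta r\to\infty,\qquad\theta\to\infty,\qquad\theta/\tau\to0.
\end{equation}
We will use a small parameter $\eta>0$. Constants do not depend on $\eta$, and $o(1)$ refers to the sequence with $\eta$ held fixed.

\emph{The limiting model.} Assumption~\ref{asm:beam} gives $cu\leq\theta(\mu_m(u/\theta)-\mu_m(0))\leq Cu$ for $0\leq u<\theta\bar s$. Substituting $u=\theta s$ and applying dominated convergence,
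\begin{equation}\label{eqn:laplace}
h(\theta y)=(1+o(1))\,S_0(0)\Gamma(\nu)\,e^{-\theta\inner{\mu(0)}{y}}\big(\theta\inner{\mu'(0)}{y}\big)^{-\nu},
\end{equation}
uniformly for $y$ in compact subsets of $\R^{n_m}_+\setminus\{0\}$.

Choose $z_*\in\R^{n_m}$ with positive entries and $\inner{\mu'(0)}{z_*}=1$, and let $d_*=\inner{\mu(0)}{z_*}$. Choose $v_0,v_1$ with $\inner{\mu(0)}{v_0}=\inner{\mu'(0)}{v_1}=1$ and $\inner{\mu(0)}{v_1}=\inner{\mu'(0)}{v_0}=0$. Define two images by their rows,
\[\tilde z_k=z_*+\eta b_kv_1,\qquad z^\sharp_k=z_*-\eta b_kv_1+\frac{2\nu\eta b_k}{\theta}v_0.\]
For small $\eta$ both are eventually positive, and the object $\xh=\theta\tilde z$ is eventually interior to $X_\tau$. By~\eqref{eqn:laplace}, eventually $h(\yh_\ell)\in[A/2,2A]$, where now $A=S_0(0)\Gamma(\nu)e^{-\theta d_*}\theta^{-\nu}$.

For an image $z\geq0$ with nonzero rows, let $d=z\mu(0)$ and $t=z\mu'(0)$, and define $\beta(z)\perp\one$ by $t/\bar t=\one+\eta\beta(z)$, where $\bar t$ is the average entry of $t$. Let $\Pi^\perp$ be the projection onto $\textnormal{range}(P)^\perp$, and put $Q(\beta)=\Pi^\perp[(P\beta)^2-(Pb)^2]$. Then $Q(-b+g)=-2\Pi^\perp[(Pb)(Pg)]+O(\norm{g}^2)$. By Assumption~\ref{asm:rays}, we can fix $0<r_0<\norm{b}$ such that $\norm{Q(\beta)}\geq c$ whenever $\beta\perp\one$ and $\norm{\beta+b}=r_0$. Define the compact set
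\[U=\big\{z\geq0:\ \norm{d-d_*\one}_\infty\leq d_*/2,\ \ \norm{\beta(z)+b}\leq r_0\big\}.\]
Eventually $\theta U\subset X_\tau$ and $z^\sharp\in U$. Since $\beta(\tilde z)=b$, we have $\tilde z\notin U$. By~\eqref{eqn:laplace} and $P\one=\one$, the log ratios $\varrho_\ell(z)=\log\big(h(\yh_\ell)/h(\theta(Pz)_\ell)\big)$ satisfy, uniformly on $U$,
\begin{equation}\label{eqn:ratio}
\varrho(z)=\theta P(d-d_*\one)+\nu(\log\bar t)\one+\nu\log(\one+\eta P\beta(z))-\nu\log(\one+\eta Pb)+o(1).
\end{equation}

\emph{A barrier.} Suppose that one of the two norm constraints defining $U$ is tight. If it is the first, then $\norm{\varrho(z)}\to\infty$ uniformly, because $P$ is injective and the other terms in~\eqref{eqn:ratio} are bounded. If it is the second, we apply $\Pi^\perp$ to~\eqref{eqn:ratio}. This removes the first two terms and the linear parts of the logarithms, leaving
\[\Pi^\perp\varrho(z)=-\tfrac12\nu\eta^2Q(\beta(z))+O(\eta^3)+o(1).\]
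In both cases, for small $\eta$, eventually $\norm{\varrho(z)}\geq c\eta^2$. With $\psi(\varrho)=e^{-\varrho}-1+\varrho$, the log-sum inequality gives
\begin{equation}\label{eqn:barrier}
L(\theta z)\geq\sum_\ell h(\yh_\ell)\,\psi(\varrho_\ell(z))\geq cA\eta^4.
\end{equation}

\emph{A point below the barrier.} At $z^\sharp$, equation~\eqref{eqn:ratio} reads
\[\varrho(z^\sharp)=2\nu\eta Pb+\nu\log(\one-\eta Pb)-\nu\log(\one+\eta Pb)+o(1)=O(\eta^3)+o(1).\]
On any ray, consider the spectra transmitted by $\xh$ and by $\theta z^\sharp$, as densities in $u=\theta s$. Both are at most $CAu^{\nu-1}e^{-cu}$. Their log ratio is at most $C(1+u)$ in absolute value, because $\theta(z^\sharp-\tilde z)\mu(0)=2\nu\eta b$ is bounded. By the log-sum inequality and~\eqref{eqn:scales}, the windows other than $[l,r)$ contribute at most
\[CA\int_{u\notin[\theta l,\theta r)}(1+u)u^{\nu-1}e^{-cu}\dd u=o(A)\]
to the loss. For the same reason, $[l,r)$ receives all but $o(A)$ of both spectra. Therefore
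\[L(\theta z^\sharp)=\sum_\ell h(\yh_\ell)\,\psi(\varrho_\ell(z^\sharp))+o(A)\leq A\big(C\eta^6+o(1)\big).\]

Fix $\eta$ small enough that this is eventually below the bound in~\eqref{eqn:barrier}. A minimizer $z$ of $L(\theta\,\cdot)$ over $U$ then satisfies both norm constraints strictly. Thus $\theta z$ is a local minimizer of $L$ over $X_\tau$, and it differs from $\xh$. \qed

\section{Example: mirror images of a thin object}\label{sec:mirror}
The spurious minimizer just constructed reverses the variations in the composition of the object. We now show that this effect does not depend on constraints, sharp thresholds, or rays of equal length. We return to the general model of Section~\ref{sec:setting}, with $n_m\geq2$, so the spectrum may be discrete and the windows may overlap.

\subsection{Mirror images and spectral separation}
Let $\mub=\int\mu\dd S$ and $H=\int\mu\mu^\top\dd S\succ0$. Choose linear coordinates $y=(y^\parallel,y^\perp)\in\R\times\R^{n_m-1}$ in which $y^\parallel=\inner{\mub}{y}$ and $y^\top Hy=\lambda(y^\parallel)^2+\norm{y^\perp}^2$ for some $\lambda>0$. Then
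\begin{equation}\label{eqn:expand}
h(y)=1-y^\parallel+\tfrac\lambda2(y^\parallel)^2+\tfrac12\norm{y^\perp}^2+O(\norm{y}^3).
\end{equation}
As in phase retrieval, the total count sees only the length of $y^\perp$ to this order. Using these coordinates in every pixel, we call $(x^\parallel,x^\perp R)$ a \emph{mirror image} of $x$ if $R$ is orthogonal with $\det R=-1$. With two materials, the only mirror image is $(x^\parallel,-x^\perp)$.

To distinguish an image from its mirror, we rely on the differences between windows. Let $q_w=h_w(0)$ and $H_w=q_w^{-1}\int\mu\mu^\top\dd S_w$, and define $\chi,\chi_2\geq0$ by
\[F=\sum_wq_w\mub_w(0)\mub_w(0)^\top,\qquad\chi^2=\lambda_{\min}(F),\qquad\chi_2^2=\sum_wq_w\norm{H_w-H}^2.\]
The matrix $F$ is the Fisher information per photon, and we call $\chi$ the \emph{spectral separation}. Both $\chi$ and $\chi_2$ are small when the normalized responses $S_w/q_w$ are nearly the same, or when one window receives most of the beam.

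\subsection{Theoretical results}
Fix a shape $x^\circ\geq0$ with coordinates $(b_0,b)$, where $b_0\in\R^{n_k}$ and $b\in\R^{n_k\times(n_m-1)}$. We say that $P$ is \emph{redundant} for $x^\circ$ if $b$ has rank $n_m-1$ and, for all $\delta\in\R^{n_k}$ and $g\in\R^{n_k\times(n_m-1)}$,
\begin{equation}\label{eqn:redundant}
\inner{(Pb)_\ell}{(Pg)_\ell}=(P\delta)_\ell\textnormal{ for all }\ell\quad\Longrightarrow\quad g=bK\textnormal{ for some }K=-K^\top.
\end{equation}
This is the typical situation, by the following result (proved in Appendix~\ref{app:redundant}).

\begin{proposition}\label{prop:redundant}
For almost every $x^\circ\geq0$, redundancy holds in each of these cases:
\begin{itemize}
\item[(i)] for almost every $P\geq0$, if $n_k\geq n_m-1$ and $n_\ell\geq n_kn_m$;
\item[(ii)] for every sufficiently dense finite set of lines through an $n\times n$ pixel grid, if $n\geq2$, $n_m\in\{2,3\}$, and $P_{\ell k}$ is the length of line $\ell$ inside pixel $k$.
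\end{itemize}
\end{proposition}

The next theorem is proved in Appendix~\ref{app:mirror}.

\begin{theorem}\label{thm:mirror}
\textnormal{(a)} If $\chi>0$, then Assumption~\ref{asm:ray} holds on $\{\norm{y}\leq\chi/(7M^2)\}$ with $\alpha=\chi^2/8$.

\textnormal{(b)} Let $P$ be redundant for $x^\circ$, and let $\zeta>0$. There are constants $c,C>0$, depending on $S,\mu,P,x^\circ,\zeta$ but not on the windows, such that if $\eta>0$ and
\[\chi_2\leq c,\qquad C\chi\leq\eta\leq c,\]
then for the object $\xh=\eta x^\circ$, the loss $L$ has a spurious local minimizer over $\R^{n_k\times n_m}$ within distance $\zeta\eta$ of a mirror image of $\xh$.
\end{theorem}

If $\eta$ is a small multiple of $\chi$, part (a) excludes spurious stationary points near the mirror images. For detectors with $\chi$ and $\chi_2$ small, the mirror minimum therefore appears at a thickness of order exactly $\chi$.

The simulation in \citep{barber2024} replaces $\exp$ by a function $\qexp$, which equals $e^t$ for $t\leq0$ and $1+t+t^2/2$ for $t\geq0$. The proof of (b) uses only the second-order expansion at zero, so it applies to that loss as well. In addition, the minima in Theorems~\ref{thm:windows}(b) and~\ref{thm:mirror}(b) come from strict inequalities between values of $L$ on a compact set. They therefore persist under Poisson noise, with probability tending to one as $I\to\infty$.

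\section{Application: nonconvex ADMM}\label{sec:admm}
With noiseless counts, any spurious local minimizer $x^*$ gives a fixed point $(x^*,Px^*,\nabla\loss(Px^*))$ of~\eqref{eqn:admm}, for every $\Sigma$ and $H_f$. At $(x,y)=(x^*,Px^*)$, the left side of~\eqref{eqn:rsc} equals $I\inner{x^*-\xh}{\nabla L(x^*)}\leq0$. In the settings of Theorems~\ref{thm:windows}(b) and~\ref{thm:mirror}(b), then, RSC with $\eps=0$ fails for every penalty matrix.

We now show that Assumption~\ref{asm:ray}, which Theorem~\ref{thm:windows}(a) supplies, is enough for ADMM to succeed even with noise. Let $B=2M^2\,\textnormal{diam}(Y)$ and $\lambda_P=\lambda_{\min}(P^\top P)$.

\begin{theorem}\label{thm:admm}
Suppose that Assumption~\ref{asm:ray} holds on $Y$, and let $X\ni\xh$ be closed and convex with $PX\subseteq Y^{n_\ell}$. Run~\eqref{eqn:admm} from any initial point.
\begin{itemize}
\item[(a)] If the counts equal their means, then $x_t\to\xh$ for every $\Sigma\succ0$.
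\item[(b)] If the counts are Poisson and $\lambda_{\min}(\Sigma)\geq I\alpha\max\{2,n_wn_\ell/n_k\}$, then for all $T\geq1$,
\[\frac1T\sum_{t=1}^T\norm{x_t-\xh}^2\leq\frac{C_0'}{T}+\Delta,\qquad\textnormal{where}\quad\E[\Delta]\leq\frac{240\,(B^2+M^2)\,n_kn_m}{I\alpha^2\lambda_P}.\]
The random variables $C_0'$ and $\Delta$ are finite and do not depend on $T$.
\end{itemize}
\end{theorem}

Part (b) places no lower bound on the intensity $I$. Since $\lambda_P$ grows linearly when the rays are repeated, the error can be made small even if most counts are zero, a regime in which the rays cannot be decomposed one at a time.

\begin{proof}
Let $\sigma=\lambda_{\min}(\Sigma)$ and $\xi_{w\ell}=C_{w\ell}-Ih_w(\yh_\ell)$. In case (a) we can decrease $\alpha$, so in both cases we may assume that $\sigma\geq2I\alpha$. Row $\ell$ of $\nabla\loss(y)$ is $I\nabla D(y_\ell;\yh_\ell)+\sum_w\xi_{w\ell}\mub_w(y_\ell)$. The left side of~\eqref{eqn:rsc} is therefore at least $I\alpha\norm{y-\yh}^2+Z(y)$, where
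\[Z(y)=\sum_{w\ell}\xi_{w\ell}\,\phi_{w\ell}(y_\ell),\qquad\phi_{w\ell}(y_\ell)=\inner{y_\ell-\yh_\ell}{\mub_w(y_\ell)-\mub_w(\yh_\ell)}.\]
Each $\phi_{w\ell}$ is $B$-Lipschitz on $Y$. Define
\begin{equation}\label{eqn:G}
G=\sup_{x\in X}\Big\{-Z(Px)-\frac{I\alpha}8\norm{P(x-\xh)}^2\Big\}\geq0.
\end{equation}
Since $|Z(y)-Z(Px)|\leq B\sqrt{n_w}\norm{\xi}\norm{Px-y}$, and since $\sigma\geq2I\alpha$, we have
\begin{align*}
Z(y)&\geq-\frac{I\alpha}8\norm{P(x-\xh)}^2-G-\frac\sigma4\norm{Px-y}^2-\frac{B^2n_w\norm{\xi}^2}\sigma,\\
\frac{I\alpha}2\norm{y-\yh}^2&\geq\frac{I\alpha}4\norm{P(x-\xh)}^2-\frac\sigma4\norm{Px-y}^2.
\end{align*}
Adding these shows that~\eqref{eqn:rsc} holds with
\[\alpha_f=I\alpha\lambda_P/8,\qquad\alpha_g=I\alpha/2,\qquad\eps^2=G+B^2n_w\norm{\xi}^2/\sigma.\]
Let $\Pi$ be the projection onto $\textnormal{range}(P)$. Taking $\tilde u=\nabla\loss(\yh)-\Pi\nabla\loss(\yh)$, we can set $\eps^2_{\textnormal{FOSP}}=\norm{\Pi\nabla\loss(\yh)}^2/\alpha_g$.

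If $\xi=0$, both tolerances vanish, and~\eqref{eqn:BS} gives $\sum_t\norm{x_t-\xh}^2<\infty$. This proves (a).

For (b), note that $\sum_w\E[\xi_{w\ell}^2]=Ih(\yh_\ell)\leq I$. Hence $\E[B^2n_w\norm{\xi}^2/\sigma]\leq B^2n_k/\alpha$. The rows of $\nabla\loss(\yh)$ are independent and centered, with second moments at most $IM^2$, and $\Pi$ has trace $n_k$. Hence $\E[\eps_{\textnormal{FOSP}}^2]\leq2M^2n_k/\alpha$. Appendix~\ref{app:noise} shows that $\E[G]\leq2\pi B^2n_kn_m/\alpha$. The result follows from~\eqref{eqn:BS} with $\Delta=4(\eps^2+\eps^2_{\textnormal{FOSP}})/\alpha_f$, since $32(2\pi+1)\leq240$.
\end{proof}

\section{Discussion}\label{sec:discussion}
Whether the spectral CT likelihood satisfies RSC depends on how well the windows resolve the beam that leaves the object. A thicker object transmits a narrower beam. The thresholds must therefore accumulate geometrically toward the top of the spectrum, and placing them in the same way below each K-edge is sufficient. Our negative results concern local minima of the likelihood, and do not assert computational hardness.

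Several questions remain. We have not computed $\rho_0$ or $\rho_1$, so the theorems do not say on which side a particular clinical scanner, or the simulation of \citep{barber2024}, falls. Assumption~\ref{asm:ray} involves only $2n_m$ variables, however, and could be checked numerically for a calibrated detector. Theorem~\ref{thm:windows} assumes sharp thresholds, and we expect a fixed amount of blur to impose a maximum thickness that additional windows cannot raise. Finally, it would be useful to know how often standard initializations lead to a mirror image.

\appendix
\section{Additional details and proofs}

\subsection{Completing the proof of Theorem~\ref{thm:windows}}\label{app:convex}
It remains to prove (c). Take $y'=0$ and $y=(\tau,0,\dots,0)$. By convexity, the second derivative of $D(\cdot\,;0)$ at $y$ in the first coordinate is nonnegative. That is,
\[\sum_wh_w(0)\Var_w(\mu_1)\leq\int\mu_1^2e^{-\tau\mu_1}\dd S\leq M^2e^{-\tau\mu_1(0)},\]
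where $\Var_w$ refers to the probability law proportional to $e^{-\tau\mu_1}\dd S_w$.

Some window has $h_w(0)\geq1/n_w$, and so its width is at least $\delta=c/(n_w\tau)$, where we take $c\leq1$. Each point of this window lies in a subinterval of length $\delta$. This subinterval has $S$-measure at least $c\delta^\nu$, and $e^{-\tau\mu_1}$ varies on it by a bounded factor, because $\mu_1$ is Lipschitz. The law in question thus has density at most $C\delta^{-\nu}$, which forces $\Var_w(s)\geq c\delta^{2\nu}$. Since $\mu_1$ increases at a rate bounded below, also $\Var_w(\mu_1)\geq c\delta^{2\nu}$. We conclude that $n_w^{2\nu+1}\geq c\tau^{-2\nu}e^{\tau\mu_1(0)}$, which implies (c).

\subsection{Proof of Theorem~\ref{thm:mirror}}\label{app:mirror}
\subsubsection{Verifying restricted strong convexity}
The identity~\eqref{eqn:identity} can be written as
\[\inner{v}{\nabla D(y;y')}=\int_0^1\sum_wh_w(z_t)\inner{\mub_w(z_t)}{v}\inner{\mub_w(y)}{v}\dd t.\]
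On the given ball, both inner products are within $e=\chi\norm{v}/7$ of $a_w=\inner{\mub_w(0)}{v}$. Their product is thus at least $a_w^2/2-3e^2$. Since $\chi\leq M$, we also have $q_w/2\leq h_w(z_t)\leq2q_w$. The sum is therefore at least $\frac14v^\top Fv-6e^2\geq\chi^2\norm{v}^2/8$, which proves (a).

\subsubsection{Constructing the local minimizer}
All constants below are independent of the windows. Parametrize images as $x(\delta,\beta)=(\eta b_0+\eta^2\delta,\ \eta\beta)$, so that $\xh=x(0,b)$. By~\eqref{eqn:expand}, uniformly for bounded $(\delta,\beta)$,
\[h\big((Px)_\ell\big)-h(\yh_\ell)=\eta^2Q_\ell(\delta,\beta)+O(\eta^3),\]
where
\[Q_\ell(\delta,\beta)=-(P\delta)_\ell+\tfrac12\norm{(P\beta)_\ell}^2-\tfrac12\norm{(Pb)_\ell}^2.\]
Let $\mathcal M=\{(0,bR):R\textnormal{ orthogonal},\ \det R=-1\}$. This compact set does not contain $(0,b)$, because $b$ has full column rank. Let $U$ be its closed $r_0$-neighborhood. We take $r_0$ small enough that $(0,b)\notin U$ and that, for $\eta\leq1$, each image parametrized by $U$ is within $\zeta\eta$ of a mirror image.

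\paragraph{Bounding the loss on the boundary} Let $(\delta,\beta)$ be at distance $r_0$ from $\mathcal M$, with nearest point $(0,bR)$, and put $g=\beta R^\top-b$. Then $\norm{(\delta,g)}=r_0$, and the optimality of $R$ places $(\delta,g)$ in the subspace
\begin{equation}\label{eqn:V}
\mathcal V=\{(\delta,g):\inner{g}{bK}=0\textnormal{ for all }K=-K^\top\}.
\end{equation}
Moreover,
\[Q_\ell(\delta,\beta)=Q_\ell(\delta,b+g)=\inner{(Pb)_\ell}{(Pg)_\ell}-(P\delta)_\ell+O(r_0^2).\]
The linear part is injective on $\mathcal V$, by~\eqref{eqn:redundant} and the injectivity of $P$. Fixing $r_0$ small, we get $\norm{Q}\geq c$ on the boundary of $U$. For small $\eta$, the log-sum inequality then gives
\begin{equation}\label{eqn:barrier2}
L(x)\geq\sum_\ell\kl\big(h(\yh_\ell),h((Px)_\ell)\big)\geq c\eta^4\quad\textnormal{on the boundary of }U.
\end{equation}

\paragraph{Bounding the loss at one mirror image} Let $v$ be a unit vector with $v^\top Fv=\chi^2$. By Jensen's inequality $|\inner{\mub}{v}|\leq\chi$, so $v$ is within $O(\chi)$ of the hyperplane $\{y^\parallel=0\}$. For small $\chi$, projecting onto this hyperplane and rescaling gives a vector $v'$ with coordinates $(0,e)$, where $\norm{e}=1$ and $v'^\top Fv'\leq C\chi^2$.

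Let $R$ be the reflection across $e^\perp$, and let $y=Px(0,bR)$. Each $y_\ell-\yh_\ell$ is an $O(\eta)$ multiple of $v'$, and $y_\ell^\top Hy_\ell=\yh_\ell^\top H\yh_\ell$. The expansion $h_w(y_\ell)/q_w=1-\inner{\mub_w(0)}{y_\ell}+\frac12y_\ell^\top H_wy_\ell+O(\eta^3)$ is uniform in $w$, and so
\[|h_w(y_\ell)-h_w(\yh_\ell)|\leq Cq_w\big(\eta|\inner{\mub_w(0)}{v'}|+\eta^2\norm{H_w-H}+\eta^3\big).\]
Using $\kl(a,a')\leq(a-a')^2/a'$ and $h_w(y_\ell)\geq q_w/2$, we obtain
\[L\big(x(0,bR)\big)\leq C\eta^4\big((\chi/\eta)^2+\chi_2^2+\eta^2\big).\]
This is below the bound in~\eqref{eqn:barrier2} when $\chi/\eta$, $\chi_2$ and $\eta$ are small enough. The minimum of $L$ over $U$ is then attained in the interior, which proves (b).

\subsection{Proof of Proposition~\ref{prop:redundant} (verifying redundancy)}\label{app:redundant}
A possible row $p$ of $P$ defines the linear functional $\Psi_p(\delta,g)=\inner{b^\top p}{g^\top p}-\inner{\delta}{p}$ on the space $\mathcal V$ in~\eqref{eqn:V}, whose dimension is at most $n_kn_m$. If the functionals given by the rows of $P$ have no nonzero common zero in $\mathcal V$, then $P$ is injective and~\eqref{eqn:redundant} holds.

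It is enough to prove this for the family of \emph{all} possible rows. Indeed, some $\dim\mathcal V$ of them then give a nonsingular system. Its determinant is a nonzero polynomial in the rows in case (i), and remains nonzero under small perturbations of the lines in case (ii). So suppose that $\Psi_p(\delta,g)=0$ for all possible $p$. We will show that $\delta=0$ and $g=bK$ with $K$ skew-symmetric, which forces $g=0$ in $\mathcal V$.

\paragraph{Generic rows} The linear and quadratic parts of $p\mapsto\Psi_p(\delta,g)$ both vanish, so $\delta=0$ and $bg^\top+gb^\top=0$. Since $b$ has full column rank, $g=bK$ for some $K$, and then $K+K^\top=0$. This proves (i).

The same argument verifies Assumption~\ref{asm:rays} for generic $P$. Fix a nonzero $b\perp\one$, and consider the $(2n_k-1)$-dimensional space of pairs $(\delta,g)$ with $g\perp\one$. If $\inner{b}{p}\inner{g}{p}=\inner{\delta}{p}$ on the probability simplex, then $\inner{b}{u}\inner{g}{u}=0$ for all $u\perp\one$. Hence $g=0$, and then $\delta=0$.

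\paragraph{Lines through a pixel grid} Describe a line by its normal $(\cos\varphi,\sin\varphi)$ and its offset $t$. Fix $\varphi_0$ near $\pi/4$ such that all grid vertices have distinct offsets. These offsets divide the lines at angle $\varphi_0$ that meet the grid into open intervals, which we call cells.

A line crosses the $i$th vertical and $j$th horizontal grid lines at arc lengths $(t\cos\varphi-i)/\sin\varphi$ and $(j-t\sin\varphi)/\cos\varphi$. The order of these crossings is constant on a neighborhood of each cell. Taking differences, we find that on this neighborhood
\[p_k=\frac{\Lambda_k(t,\cos\varphi,\sin\varphi)}{\cos\varphi\sin\varphi}\]
for linear forms $\Lambda_k$ that depend on the cell. Write $\Lambda_b=\sum_k\Lambda_kb_k$, and define $\Lambda_g,\Lambda_\delta$ similarly. Then $\inner{\Lambda_b}{\Lambda_g}=\Lambda_\delta\cos\varphi\sin\varphi$ on an open set, and by analyticity for all $(t,\varphi)$. The substitution $(t,\varphi)\mapsto(-t,\varphi+\pi)$ preserves the left side and negates the right. Therefore, as polynomials,
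\[\Lambda_\delta=0\quad\textnormal{and}\quad\inner{\Lambda_b}{\Lambda_g}=0\quad\textnormal{in every cell}.\]

An image whose projection at angle $\varphi_0$ vanishes must be zero, since otherwise some line would meet only the first nonzero pixel reached as $t$ increases. Hence $\delta=0$. If $n_m=2$, then for almost every $b$ we have $\Lambda_b\neq0$ in every cell. Thus $\Lambda_g=0$ in every cell, and $g=0$.

Now let $n_m=3$. In every cell except the first and last, the line has at least three crossings within the closed grid, including a vertical and a horizontal one. The distance between crossings of different types involves $t$, while the distance between two of the same type does not. So the $\Lambda_k$ span a space of dimension at least two, and for almost every $b$ the two components of $\Lambda_b$ are linearly independent. By unique factorization, $\inner{\Lambda_b}{\Lambda_g}=0$ then gives $\Lambda_g=\Lambda_bK$ for a skew-symmetric $2\times2$ matrix $K$.

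Projections are continuous in $t$, and for almost every $b$ the projection of $b$ is nonzero where two cells meet. Since a nonzero skew-symmetric $2\times2$ matrix is invertible, $K$ is the same in all these cells. The projection of $g-bK$ therefore vanishes on them. It also vanishes on the first and last cells, where it is affine in $t$ and zero at both ends. Hence $g=bK$, which proves (ii).

\subsection{Completing the proof of Theorem~\ref{thm:admm}}\label{app:noise}
We need to bound the expectation of the quantity $G$ in~\eqref{eqn:G}. The argument is a standard one, combining a quadratic offset \citep{liang2015} with Gaussian comparison \citep{bartlett2002}. Let $a=I\alpha/8$ and $v=P(x-\xh)$. Let $\xi'$ be an independent copy of $\xi$, and set $W=\xi'-\xi$. The entries of $W$ are independent and symmetric, and $\E\norm{W_\ell}^2\leq2I$, where $W_\ell=(W_{w\ell})_w$. Applying Jensen's inequality twice,
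\[\E[G]\leq\E\sup_{x\in X}\Big\{\sqrt{\pi/2}\sum_{w\ell}\gamma_{w\ell}|W_{w\ell}|\,\phi_{w\ell}\big((Px)_\ell\big)-a\norm{v}^2\Big\},\]
where the $\gamma_{w\ell}$ are independent standard Gaussians.

The Sudakov--Fernique inequality \citep[Theorem 2.2.3]{adler2007} states that, of two bounded Gaussian processes with the same mean function, the one whose increments all have larger variance has the larger expected supremum. We apply it conditionally on $W$. Since each $\phi_{w\ell}$ is $B$-Lipschitz,
\[\E[G]\leq\E\sup_{x\in X}\big\{\inner{\Xi}{v}-a\norm{v}^2\big\},\qquad\Xi_\ell=\sqrt{\pi/2}\,B\norm{W_\ell}\,\gamma'_\ell,\]
where the $\gamma'_\ell$ are independent standard Gaussian vectors in $\R^{n_m}$. Since $v=\Pi v$, the supremum is at most $\norm{\Pi\Xi}^2/(4a)$. Finally,
\[\E\norm{\Pi\Xi}^2=\sum_\ell\Pi_{\ell\ell}\,\E\norm{\Xi_\ell}^2\leq\pi B^2In_kn_m,\]
and so $\E[G]\leq2\pi B^2n_kn_m/\alpha$, as required.

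\end{document}
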